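\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\soft}{soft}

\title{FDR Control of the Ordered Dantzig Selector under Gaussian Design
and Its Strict Gain over SLOPE}
\author{Claude}
\date{Autonomous unpublished manuscript}

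\begin{document}
\maketitle

\begin{abstract}
In this paper we extend the false discovery rate (FDR) theorem of Lee,
Brzyski and Bogdan for the ordered Dantzig selector (ODS) from orthogonal
designs to Gaussian designs, where the number $p$ of variables may far exceed
the sample size $n$. The estimator and its Benjamini--Hochberg weights are
unchanged. For sparsity $s\le p^\gamma$ with $\gamma<1$, the FDR is
asymptotically at most the nominal level, uniformly over all signals, when
$s\log^2p=o(n)$, and this order is sharp. At the critical order
$s\log^2p\asymp n$ the ODS and SLOPE cease to be equivalent: the ODS makes
asymptotically the same true discoveries, but drops a positive fraction of the
false ones. We determine the order of this gain and, when the false discovery
proportion of SLOPE tends to at most $1/4$, its exact limit. As a consequence,
on signals with a fixed fraction of detectable entries, the ODS controls the
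FDR in a range of sample sizes where SLOPE with the same weights does not.
\end{abstract}

\section{INTRODUCTION}

The Dantzig selector \citep{CanT07} estimates a sparse vector by minimizing a
norm under a bound on the correlations between predictors and residual.
\citet{ChaC14} allowed general norms, and \citet{LeeB16} used the ordered
$\ell_1$-norm to obtain a variable selection method. For the linear model
$y=Xw^*+\xi$, with $X\in\R^{n\times p}$ and $\xi\sim\cN(0,\sigma^2I_n)$, their
ordered Dantzig selector is
\begin{equation}\label{eq:ods}
\text{(ODS)}\qquad \min_{w\in\R^p}\; J(w):=\sum_{i=1}^p\lambda_i|w|_{(i)}
\quad\text{s.t.}\quad J^D\big(X^T(y-Xw)\big)\le1 .
\end{equation}
Here $|w|_{(1)}\ge\dots\ge|w|_{(p)}$ are the sorted magnitudes and $J^D$ is the
norm dual to $J$. Its penalized counterpart, SLOPE \citep{BogB15}, minimizes
$\frac12\|y-Xw\|^2+J(w)$. We take $\sigma$ to be known, rescale so that
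$\sigma=1$, and use the critical values of \citet{BenH95} at a fixed level
$q\in(0,1)$,
\begin{equation}\label{eq:lam}
\lambda_x:=\Phi^{-1}\Big(1-\frac{qx}{2p}\Big),\qquad 0<x\le p .
\end{equation}
With $S:=\supp w^*$, the false discovery proportion of an estimate $\hat w$ is
$\FDP:=|\supp\hat w\setminus S|/\max\{|\supp\hat w|,1\}$, and
$\FDR:=\E[\FDP]$. Indices outside $S$ are called nulls, and $p_0$ is their
number.

\citet[Theorem 3]{LeeB16} proved that the ODS has $\FDR\le qp_0/p$ when
$X^TX=I_p$, by showing that it then coincides with SLOPE. This assumption
forces $p\le n$ and excludes predictors with independent random entries. For
Gaussian designs they gave simulations with adjusted weights, in which the ODS
looked somewhat more conservative than SLOPE, and they left a precise
comparison open. We know of no later FDR guarantee for the ODS.

For SLOPE, \citet[Theorem 2.1]{KosB20} showed that $\FDR\to0$ under Gaussian
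design if the number $s$ of signals satisfies $s/p\to0$ and $s^2\log p=o(n)$.
However, the weights must be inflated by a factor $1+\delta$, and each nonzero
coefficient must have magnitude at least $2(1+\delta)\sqrt{2\log p}$. Their
proof also relies on a description of the support of SLOPE that is not valid
for the ODS.

In this paper, we analyze the ODS itself under Gaussian design, for
$s\le p^\gamma$. Theorem~\ref{thm:1} gives
\[
\FDR\le q\exp(2s\log^2p/n)+o(1),
\]
with no inflation of the weights and no condition on signal strength. Hence the
FDR is controlled for $s=o(n/\log^2p)$. Theorem~\ref{thm:2}, our main result,
treats the critical order $s\log^2(p/s)/n\to\vartheta>0$, at which the ODS can
no longer be approximated by SLOPE. For strong signals and small $\vartheta$,
the FDP of SLOPE tends to $qe^{2\vartheta}>q$, while that of the ODS is lower
by an amount of order $\sqrt\vartheta$. The square root dominates, so the ODS
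stays below $q$ (Corollary~\ref{cor:1}).

We write $\|\cdot\|$ for the Euclidean and operator norms, $Z$ for a standard
normal variable, and $\soft(x,t):=\sgn(x)(|x|-t)_+$, applied to vectors
entrywise. For an index set $K$, $x_K$ is a subvector, $X_K$ a submatrix of
columns, and $G_K$ a principal submatrix of a symmetric matrix $G$.

\section{SADDLE-POINT DESCRIPTION OF THE SUPPORT}

\subsection{Optimality Conditions}

Let $G:=X^TX$ and $\Lambda_i:=\lambda_1+\dots+\lambda_i$. The unit ball of
$J^D$ is
\[
\cC:=\Big\{r:\ \sum_{j\in B}|r_j|\le\Lambda_{|B|}\ \text{ for every index set }B\Big\},
\]
and $r\in\partial J(v)$ means that $r\in\cC$ and $\langle r,v\rangle=J(v)$.
Problem \eqref{eq:ods} is a feasible linear program. Following \citet{LeeB16},
we view its solutions as the first components of the saddle points $(w,v)$ of
$\langle X^T(y-Xw),v\rangle+J(w)-J(v)$. The saddle points form a product set,
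and are characterized by
\begin{equation}\label{eq:sp}
r:=X^T(y-Xw)\in\partial J(v),\qquad g:=Gv\in\partial J(w).
\end{equation}
SLOPE is characterized by $r\in\partial J(w)$ instead. We use these conditions
through a standard fact.

\begin{lemma}\label{lem:sub}
Let $r\in\partial J(v)$ and $B=\{j:|v_j|>\theta\}$ with $\theta\ge0$. Then
$\sum_B|r_j|=\Lambda_{|B|}$. On $B$ we have $\sgn r_j=\sgn v_j$ and
$|r_j|\ge\lambda_{|B|}$. Every set $B'$ disjoint from $B$ satisfies
$\sum_{B'}|r_j|\le\Lambda_{|B|+|B'|}-\Lambda_{|B|}$; in particular
$|r_j|\le\lambda_{|B|+1}$ outside $B$.
\end{lemma}
\begin{proof}
Writing $B_\theta$ for $B$, we have
$0=J(v)-\langle r,v\rangle=\int_0^\infty
\big(\Lambda_{|B_\theta|}-\sum_{B_\theta}\sgn(v_j)r_j\big)\,d\theta$.
The integrand is nonnegative and right-continuous, so it vanishes. The other
claims follow by applying the inequalities defining $\cC$ to $B$,
$B\setminus\{j\}$ and $B\cup B'$.
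\end{proof}

\subsection{Reformulation}

Put $T:=w+r$ and $e:=(G-I)v$. Then \eqref{eq:sp} becomes
\begin{equation}\label{eq:sp2}
T-w\in\partial J(v),\qquad v+e\in\partial J(w).
\end{equation}
These are the optimality conditions for an identity design with data $T$,
except for the dual perturbation $e$. A very small perturbation does not affect
selection. To state this, let $\Gamma_T(B):=\sum_B|T_j|-\Lambda_{|B|}$.

\begin{lemma}\label{lem:max}
If $\|e\|_\infty<\lambda_p$ and $2\|e\|_\infty<\lambda_i-\lambda_{i+1}$ for all
$i<p$, then $\supp w$ maximizes $\Gamma_T$.
\end{lemma}
\begin{proof}
As $r\in\cC$, we have $\Gamma_T(B)\le\|w\|_1$ for all $B$, which settles the
case $w=0$. Otherwise let $R=|\supp w|$ and apply Lemma~\ref{lem:sub} to $g$.
On $\supp w$, the entry $v_j$ has the sign of $w_j$ and
$|v_j|\ge\lambda_R-\|e\|_\infty$. Elsewhere
$|v_j|\le\lambda_{R+1}+\|e\|_\infty$. So $\supp w$ is a level set of $|v|$, and
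Lemma~\ref{lem:sub} applied to $r$ gives $\Gamma_T(\supp w)=\|w\|_1$.
\end{proof}

The next lemma is a stable version of the leave-one-out argument of
\citet{BogB15}.

\begin{lemma}\label{lem:loo}
Suppose that for each null $j$, the variable $Y_j\sim\cN(0,\tau^2)$, with
$\tau\ge1$, is independent of the other entries of $Y$. If a selected set
$\hat B$ satisfies $\Gamma_Y(\hat B)\ge\max\Gamma_Y-\eps$ on an event $\Omega$,
then
\[
\E[\FDP\cdot\one_\Omega]\le q\,\frac{p_0}{p}\,
\exp\big\{(\lambda_1+1)\big(2\eps+\lambda_1(1-1/\tau)\big)\big\}.
\]
\end{lemma}
\begin{proof}
Fix a null $j$. For $1\le i\le p$, let $\phi(i)$ be the sum of the $i-1$ largest
$|Y_l|$ with $l\ne j$, minus $\Lambda_i$. Let $R_j$ be the least $i$ with
$\phi(i)\ge\max\phi-\eps$; it is independent of $Y_j$. If $\Omega$ occurs and
$j\in\hat B$, then
\[
|Y_j|+\phi(|\hat B|)\ \ge\ \max\Gamma_Y-\eps\ \ge\
\max\big\{|Y_j|+\max\phi,\ \phi(R_j)+\lambda_{R_j}\big\}-\eps .
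\]
The first term gives $|\hat B|\ge R_j$, and the second gives
$|Y_j|\ge\lambda_{R_j}-2\eps$. The standard normal hazard rate at $t$ is at most
$t_++1$. Hence, given $R_j$, the last event has probability at most $qR_j/p$
times the stated exponential. Divide by $R_j$ and sum over the nulls.
\end{proof}

For $G=I$ we have $e=0$ and $T=X^Ty$, so the two lemmas recover the FDR bound of
\citet{LeeB16}. Under Gaussian design they suffice for a bounded number of
discoveries. At the critical sparsity, however, the entries of $e$ are as large
as $\lambda_s-\lambda_{2s}$, and $v$ and $w$ are ordered quite differently.

\subsection{Related Works}

For the $\ell_1$-norm, conditions under which the Dantzig selector equals the
LASSO were given by \citet{MeiR07}, \citet{JamR09} and \citet{AsiR10}, and
\citet{BicR09} proved parallel error bounds for the two. These results do not
quantify a difference in false discoveries when the estimators disagree.

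For SLOPE, \citet{HejW23} obtained asymptotic FDR control with $p$ fixed. Exact
asymptotics are available when $s$, $n$ and $p$ are proportional
\citep{HuL19,BuK23}. Both settings concern the penalized problem, in which the
perturbation $e$ is absent.

Several of our tools come from this literature. That shrinkage of the signal
inflates the variance seen by the nulls is the heuristic behind the adjusted
weights of \citet[Section 3.2.2]{BogB15}; our parameter $a_n$ below measures
this effect. Solving a problem on a small candidate set and then verifying
optimality follows the primal-dual witness method of \citet{Wai09} and the
resolvent sets of \citet{SuC16}. Conditioning a Gaussian matrix on its action on
a vector is familiar from message passing \citep{BayM11}. The new step is the
analysis of \eqref{eq:sp2} when $e$ is not negligible.

\section{FALSE DISCOVERY RATE UNDER GAUSSIAN DESIGN}

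From now on, $X$ has independent $\cN(0,1/n)$ entries and is independent of
$\xi$, and $w^*$ is a deterministic vector with at most $s$ nonzero entries. We
let $n,p\to\infty$ and assume, for a fixed $\gamma<1$, that
\begin{equation}\label{eq:regime}
1\le s\le p^\gamma,\qquad s\log^2p=O(n),\qquad \log^2p=o(n).
\end{equation}
The results hold for every measurable choice of solution. Without a subscript,
$\FDP$ and $\FDR$ refer to the ODS.

Let $N(t):=\sum_{j\in S}\PP(|w_j^*+Z|>t)$, and define
\begin{equation}\label{eq:ab}
m:=\min\{x\ge1:N(\lambda_x)\le x\},\quad \ell:=\lambda_m,\quad
a_n:=\frac{\ell^2}{n}\sum_j\min\{|w_j^*|,\ell\}^2,\quad
b_n:=\frac{m\ell^4}{n}.
\end{equation}
The real number $m\le s$ measures how many signals are detectable. The
parameter $a_n$ measures variance inflation, and $b_n$ the squared size of the
dual perturbation. Both are at most $(4+o(1))s\log^2p/n$.

\subsection{Uniform Control}

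\begin{theorem}\label{thm:1}
Under \eqref{eq:regime}, uniformly over all $w^*$ with at most $s$ nonzero
entries, the ODS with weights \eqref{eq:lam} satisfies
\[
\FDR\le qe^{a_n/2}+o(1)\le q\exp(2s\log^2p/n)+o(1).
\]
In particular, $\sup_{w^*}\FDR\le q+o(1)$ if $s\log^2p=o(n)$.
\end{theorem}

The proof is in the appendix. It uses Lemmas~\ref{lem:max} and~\ref{lem:loo}
when $m$ is bounded, and the next theorem otherwise.

\subsection{Comparison with SLOPE}

For $\alpha\in(0,1)$ and $b>0$, put $\kappa^2:=b/(1-\alpha)$, and let
$\eta\sim\cN(b,\kappa^2)$ and $\Delta\sim\cN(b,2\kappa^2)$. Define
\begin{gather*}
F_0(t):=\E\min\{1-\alpha,\,e^{-t-\kappa Z}\},\qquad D(t):=e^{-t}-(1-\alpha),\\
\psi_0:=\E\min\{1,e^\Delta\},\qquad
\psi_1:=\E\min\{1,e^\Delta/(1-\alpha)\}.
\end{gather*}
The limit of the ODS is described by a pair of equations for measurable
functions $F,H:\R\to[0,1]$,
\begin{equation}\label{eq:system}
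F(t)=\frac{F_0(t)}{1-\alpha\E H(t+\eta)},\qquad
H(t)=\min\Big\{1,\ \frac{D(t)_+}{\alpha\E F(t-\eta)}\Big\}.
\end{equation}

\begin{theorem}\label{thm:2}
Assume \eqref{eq:regime}, $m\to\infty$, $a_n\to a$, $b_n\to b$ and
$\alpha:=qe^{a/2}<1$. Then the ODS and SLOPE with weights \eqref{eq:lam} have
the following properties.
\begin{enumerate}
\item[(a)] Their sets of true discoveries have size of order $m$ and differ in
$o_P(m)$ indices. The ODS selects only $o_P(m)$ indices that SLOPE does not.
Moreover $\FDP_{\rm SLOPE}\to\alpha$ in probability, and if $b=0$ then also
$\FDP\to\alpha$ in probability.
\item[(b)] If $b>0$, then
\[
\frac{\alpha\psi_0}{1+\alpha\psi_0}-o_P(1)\ \le\ \FDP\ \le\
\frac{\alpha\psi_1}{1-\alpha+\alpha\psi_1}+o_P(1),
\]
and the fraction on the right is strictly smaller than $\alpha$.
\item[(c)] For each compact $\mathcal I\subset(0,1)$ there are $c,C,b_0>0$,
depending only on $\mathcal I$, such that for $\alpha\in\mathcal I$ and
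$0<b\le b_0$,
\[
\alpha-C\sqrt b-o_P(1)\ \le\ \FDP\ \le\ \alpha-c\sqrt b+o_P(1).
\]
\item[(d)] If $b>0$ and $\alpha\le1/4$, then \eqref{eq:system} has a unique
solution, and in probability
\[
\FDP\to1-(1-\alpha)e^{t_*},\qquad t_*:=\sup\{t:H(t)=1\}>0 .
\]
\end{enumerate}
\end{theorem}

The proof is in the appendix, but the mechanism is simple. By
Lemma~\ref{lem:sub}, the threshold that SLOPE applies to a variable is set by
the rank of its coefficient. A null that barely enters has the last rank among
the selected variables, and so meets the lowest threshold in use. For the ODS
the threshold is set by the rank in $v=g-e$. The perturbation $e$ mixes these
ranks, and from the last rank there is only room to move up. This effect has
order $\sqrt b$, whereas variance inflation has order $a$.

\subsection{Control at the Critical Sparsity}

For $\delta\in(0,1]$, let $\cW(s,\delta)$ be the set of vectors with at most
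$s$ nonzero entries, at least $\delta s$ of which have magnitude at least
$\lambda_s$. The other entries are arbitrary.

\begin{corollary}\label{cor:1}
Assume \eqref{eq:regime} and $s\log^2(p/s)/n\to\vartheta>0$.
\begin{enumerate}
\item[(a)] There is $\vartheta_0=\vartheta_0(q,\delta)>0$ such that, whenever
$\vartheta\le\vartheta_0$,
\[
\limsup\sup_{w^*\in\cW(s,\delta)}\FDR\ <\ q\ <\
\liminf\inf_{w^*\in\cW(s,\delta)}\FDR_{\rm SLOPE}.
\]
\item[(b)] Over all $s$-sparse vectors, $\liminf\sup_{w^*}\FDR>q$. Thus the
condition $s\log^2p=o(n)$ in Theorem~\ref{thm:1} is sharp.
\end{enumerate}
\end{corollary}
\begin{proof}
Note that $s\to\infty$, and that $\lambda_{us}-\lambda_s\to0$ for fixed $u>0$.
The ratio $N(\lambda_x)/x$ is nonincreasing, because $|\mu+Z|$ has monotone
likelihood ratio with respect to $|Z|$.

(a) On $\cW(s,\delta)$ this ratio eventually exceeds one at $x=\delta s/4$. So
$\delta s/4\le m\le s$ and $\ell^2\sim2\log(p/s)$. Along any sequence of such
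signals, all limit points satisfy $4\delta\vartheta\le a\le4\vartheta$ and
$\delta\vartheta\le b\le4\vartheta$. For small $\vartheta$, apply
Theorem~\ref{thm:2} with $\mathcal I=[q,(1+q)/2]$. The limiting FDR is at least
$qe^{2\delta\vartheta}$ for SLOPE, and at most
$qe^{2\vartheta}-c\sqrt{\delta\vartheta}<q$ for the ODS.

(b) Choose $\delta'\in(0,1]$ with $qe^{2\delta'\vartheta}<1$. Let
$\lfloor\delta's\rfloor$ entries equal $\lambda_s-d$ and the rest zero. For
fixed $d$ we get $m\sim\delta's\Phi(-d)$, $a=4\delta'\vartheta$ and
$b=a\Phi(-d)$. Letting $d\to\infty$ slowly enough keeps $m\to\infty$ and the
value of $a$, and makes $b=0$. By Theorem~\ref{thm:2}(a),
$\FDR\to qe^{2\delta'\vartheta}>q$.
\end{proof}

For example, take $s=\lfloor\sqrt p\rfloor$ signals of size $\sqrt{2\log p}$, so
that $m\sim s$ and $a=b=4\vartheta$. For $q=0.1$ and $\vartheta=1/40$, we have
$\alpha\approx0.105$ and $\psi_1\approx0.920$. The FDR of SLOPE tends to
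$\alpha$, while by Theorem~\ref{thm:2}(b) that of the ODS is eventually below
$0.098$.

\section{CONCLUSION}

We showed that the ODS controls the FDR under Gaussian design for
$s=o(n/\log^2p)$, and up to a constant multiple of $n/\log^2(p/s)$ when a fixed
fraction of the signals is detectable. The second property comes from the dual
variable of the Dantzig formulation, and SLOPE does not share it. Unlike the
orthogonal theorem, our guarantees are asymptotic, and they assume
$s\le p^\gamma$. For $b>0$ and $1/4<\alpha<1$ we prove bounds but not an exact
limit. The case $\alpha\ge1$, and the adjusted weights used in the simulations
of \citet{LeeB16}, are not treated here.

\section*{Appendix}

Throughout, $L:=\sqrt{\log p}$, and we assume \eqref{eq:regime}, $a_n\to a$,
$b_n\to b$ and $\alpha=qe^{a/2}<1$. Since $1\le m\le s\le p^\gamma$,
\[
\ell\asymp\lambda_1\asymp L,\qquad \sqrt{m/n}=O(L^{-2}),\qquad L/\sqrt n=o(1/L).
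\]
Inequalities are meant for large $n$. We enlarge the probability space when
auxiliary normal variables are needed.

\subsection*{Properties of Gaussian Tails and Quantiles}

The standard normal hazard rate at $t$ lies between $t$ and $t_++1$. By monotone
likelihood ratio, $\PP(|\mu+\tau Z|>t)/\PP(|\tau Z|>t)$ is nondecreasing in $t$.
Hence, for $\tau\ge1$, $t,t'\ge0$ and $0<x\le x'\le p$,
\begin{gather}
\PP(|\mu+\tau Z|>t-t')\le e^{(t+1)t'}\,\PP(|\mu+\tau Z|>t),\label{eq:haz}\\
\frac{\log(x'/x)}{\lambda_x+1}\le\lambda_x-\lambda_{x'}
\le\frac{\log(x'/x)}{\lambda_{x'}}.\label{eq:quant}
\end{gather}
In particular, for $x\asymp m$ we have $\ell(\lambda_{ux}-\lambda_x)\to-\log u$,
locally uniformly in $u>0$.

If $r\in\cC$, then $\sum\phi(|r_j|)\le\sum\phi(\lambda_i)$ for every convex
nondecreasing $\phi$. This is the Tomi\'c--Weyl inequality for weak majorization
\citep{MarO11}. With \eqref{eq:quant} it gives
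\begin{equation}\label{eq:maj}
\sum_j(|r_j|-\lambda_x)_+\le\frac{x}{\lambda_x},\qquad
\sum_j(|r_j|-\lambda_x)_+^2\le\frac{2x}{\lambda_x^2}.
\end{equation}

Set $\tau^2:=1+a_n/\ell^2$ and $Y:=w^*+\tau z$, where $z\sim\cN(0,I_p)$ will be
coupled to the data below.

\begin{lemma}\label{lem:count}
(a) We have $\sum_j\PP(|Y_j|>\ell)=O(m)$. There are constants $C_1$ and
$\alpha_1<1$ such that $\sum_j\PP(|Y_j|>\lambda_x)\le\alpha_1x$ for all
$x\in[C_1m,p]$.

(b) Let $m\to\infty$. Every subsequence has a further subsequence along which,
for some $M\asymp m$ and all $u>0$, in probability,
\begin{equation}\label{eq:count}
\frac{\#\{j\notin S:|Y_j|>\lambda_{uM}\}}{M}\to\alpha u,\qquad
\frac{\#\{j\in S:|Y_j|>\lambda_{uM}\}}{M}\to\nu(u).
\end{equation}
Here $\nu$ is continuous, $\nu(1)=1-\alpha$, and $\nu(u)/u$ is strictly
decreasing. If $b>0$, then $s=O(M)$ and $M\ell^4/n\to\kappa^2$.
\end{lemma}
\begin{proof}
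Since $\ell^2(1-1/\tau)\to a/2$, the hazard bounds give
$p\,\PP(|\tau Z|>\lambda_x)\sim\alpha x$ for $x\asymp m$. They also give
\begin{equation}\label{eq:null}
qx\le p\,\PP(|\tau Z|>\lambda_x)\le qx\,e^{(\lambda_x+1)\lambda_x(1-1/\tau)}
\le(\alpha+o(1))x
\end{equation}
uniformly in $x\in[m,p]$.

Let $N_\tau(t):=\sum_{j\in S}\PP(|Y_j|>t)$. Then $N_\tau(\ell)\asymp N(\ell)$.
Indeed, terms with $|w_j^*|>\ell$ lie in $[1/2,1]$ in both sums. In the other
terms, the arguments $(\ell\pm|w_j^*|)/\tau$ of the normal tails lie in
$[0,2\ell]$ and change by $O(1/L)$ when $\tau$ is replaced by $1$. Also
$N(\ell)\le m$, with equality if $m>1$. This proves the first claim.

Next, there is $c\in(0,1)$ such that, for fixed $0<u\le u'$,
\begin{equation}\label{eq:sublin}
N_\tau(\lambda_{u'm})\le(u'/u)^{1-c}N_\tau(\lambda_{um})+o(m).
\end{equation}
To see this, let $c_0=(1-\gamma)/4$ and $t\in[\lambda_{u'm},\lambda_{um}]$, so
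that $t+1\le2L$. By \eqref{eq:haz}, the signals with $|w_j^*|\le c_0L$
contribute at most $sp^{2c_0}\PP(|\tau Z|>t)=o(m)$ to $N_\tau(t)$. For the other
signals, the hazard rate of $|Y_j|$ at $t$ is at most
$(1+o(1))((t-c_0L)_++1)\le(1-c)\lambda_{u'm}$. Integrating and using
\eqref{eq:quant} gives \eqref{eq:sublin}.

By monotone likelihood ratio, \eqref{eq:null} and \eqref{eq:sublin}, for
$x\ge C_1m$ we have
\[
N_\tau(\lambda_x)\le N_\tau(\lambda_{C_1m})\,
\frac{\PP(|\tau Z|>\lambda_x)}{\PP(|\tau Z|>\lambda_{C_1m})}\le CC_1^{-c}x,
\]
with $C$ independent of $C_1$. Taking $C_1$ large proves (a).

For (b), the functions $u\mapsto N_\tau(\lambda_{um})/m$ are nondecreasing and
locally bounded. By Helly's theorem they converge pointwise along a subsequence
to some $\nu_0$, with $\nu_0(1)>0$. By \eqref{eq:sublin}, $\nu_0(u)/u^{1-c}$ is
nonincreasing. So $\nu_0$ is positive and continuous, and $\nu_0(u)/u$ decreases
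strictly from $\infty$ to $0$. Let $u_0$ solve $\nu_0(u_0)=(1-\alpha)u_0$, and
put $M=u_0m$ and $\nu(u)=\nu_0(u_0u)/u_0$. Chebyshev's inequality gives
\eqref{eq:count}.

If $b>0$, then $s=O(n/L^4)=O(m)$, and so
$N_\tau(\lambda_{um})=N(\ell)+O(s/L)\sim m$. Thus $\nu_0\equiv1$ and
$M=m/(1-\alpha)$.
\end{proof}

\subsection*{Properties of the ODS with a Gaussian Design}

\subsubsection*{A Representation of the Design}

Let $w^0:=\soft(w^*,\ell)$, $h:=w^*-w^0$ and $\vu:=y-Xw^0=\xi+Xh$. Then
$\|h\|_\infty\le\ell$, $\tau^2=1+\|h\|^2/n$ and $\vu\sim\cN(0,\tau^2I_n)$. Since
$N(\ell)\le m$, the vector $w^0$ has at most $2m$ nonzero entries. Moreover,
\begin{equation}\label{eq:soft}
\E\|\soft(Y,\ell)-w^0\|^2=O(m).
\end{equation}
Indeed, an index in $\supp w^0$ contributes at most $\tau^2$. Any other index
contributes at most $\tau^2\PP(|Y_j|>\ell)$, because
$\E[(Z-t)^2\mid Z>t]\le1$ for $t\ge0$.

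Regressing $X$ on $\vu$ gives $X=\vu h^T/(n\tau^2)+X'$, where $X'$ is
independent of $\vu$ and has independent $\cN(0,\Sigma/n)$ rows, with
\[
\Sigma:=I-\frac{hh^T}{n\tau^2}=\Big(I+\frac{hh^T}{n}\Big)^{-1}.
\]
Rotate $\R^n$ so that $\vu$ lies along the first axis. We obtain
\begin{equation}\label{eq:rep}
G=ff^T+W^TW,\qquad
f:=\frac{X^T\vu}{\|\vu\|}=\frac{\|\vu\|}{n\tau^2}\,h+\frac{\Sigma^{1/2}z}{\sqrt n}.
\end{equation}
Here $\vu$, $z\sim\cN(0,I_p)$ and $W$ are independent, and $W$ has $n-1$
independent $\cN(0,\Sigma/n)$ rows. We use this $z$ in the definition of $Y$. We
have $\Sigma^{1/2}=I-c_hhh^T$ with $0\le c_h\le1/n$, so that
$\|\Sigma^{1/2}z-z\|_\infty\le\ell|h^Tz|/n=O_P(n^{-1/2})$. It follows that
\begin{equation}\label{eq:couple}
\|w^0+X^T\vu-Y\|_\infty=O_P(L/\sqrt n)=o_P(1/L),\qquad
\|f\|_\infty=O_P(L/\sqrt n).
\end{equation}

\subsubsection*{Restriction to a Candidate Set}

Let $k=\lceil C_2m\rceil$ for a constant $C_2\ge3$. Let $K$ be the set of size
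$k$ formed by $\supp w^0$ and the remaining indices with the largest $|Y_j|$. It
depends only on $z$. The \emph{restricted} ODS and SLOPE use the design $X_K$
and the weights $\lambda_1,\dots,\lambda_k$.

For a restricted saddle point, call $j\in K$ \emph{regular} if
$|e_j|<\lambda_k$. Suppose that $j$ is regular and $w_j\ne0$. By
Lemma~\ref{lem:sub}, $g_j$ has the sign of $w_j$ and $|g_j|\ge\lambda_k$. Hence
$v_j$ is nonzero with that sign, and so $r_j$ has that sign and
$|r_j|\ge\lambda_k$. Therefore every regular index satisfies
\begin{equation}\label{eq:reg}
|T_j|=|w_j|+|r_j|,\qquad |w_j-\soft(T_j,\lambda_k)|=(|r_j|-\lambda_k)_+ .
\end{equation}
For restricted SLOPE, \eqref{eq:reg} holds on all of $K$. In that case we call
every index regular and put $e=0$.

\begin{lemma}\label{lem:apriori}
We have $\|G_K-I\|=O_P(\sqrt{m/n})$. Uniformly over restricted saddle points
and restricted SLOPE solutions,
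\[
\|e\|=O_P\Big(\frac{\sqrt{b_nm}}{L}\Big),\qquad
\|T-Y_K\|=o_P\Big(\frac{\sqrt m}{L}\Big),\qquad
\|w-\soft(Y_K,\ell)\|=O_P\Big(\frac{\sqrt m}{L}\Big).
\]
In particular, all but $o_P(m)$ indices of $K$ are regular.
\end{lemma}
\begin{proof}
The singular values of an $n'\times k$ standard Gaussian matrix lie within
$\sqrt k+t$ of $\sqrt{n'}$ with probability at least $1-2e^{-t^2/2}$
\citep[Theorem II.13]{DavS01}. As $K$ is independent of $W$, this gives
$\|W_K^TW_K-\Sigma_K\|=O_P(\sqrt{m/n})$. Also
$\|f_K\|^2+\|\Sigma_K-I\|=O_P(mL^2/n)=O_P(\sqrt{m/n})$. This proves the first
claim. Since $\|g\|\le\lambda_1\sqrt k$, we get $\|v\|=O_P(L\sqrt m)$, and hence
the bound on $e$.

At an irregular index,
$|w_j-\soft(T_j,\lambda_k)|\le|r_j|+\lambda_k\le(|r_j|-\lambda_k)_++2|e_j|$.
Together with \eqref{eq:reg}, \eqref{eq:maj} and $\ell-\lambda_k=O(1/L)$, this
gives $\|w-\soft(T,\ell)\|=O_P(\sqrt m/L)$. Put $d:=w-w^0_K$. Then
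$T=(w^0+X^T\vu)_K-(G_K-I)d$, so that
\begin{align*}
\|T-Y_K\|&\le o_P(\sqrt m/L)+O_P(L^{-2})\|d\|,\\
\|d\|&\le\|\soft(Y,\ell)-w^0\|+\|T-Y_K\|+O_P(\sqrt m/L).
\end{align*}
With \eqref{eq:soft}, these imply
\begin{equation}\label{eq:d}
\|d\|\le\|\soft(Y,\ell)-w^0\|+o_P(\sqrt m)=O_P(\sqrt m),
\end{equation}
and the remaining bounds follow.
\end{proof}

\begin{proposition}\label{prop:local}
For every $\eps>0$ there are constants $C_2$ and $\alpha'<1$ such that, with
probability at least $1-\eps-o(1)$:
\begin{enumerate}
\item[(a)] $\#\{j:|Y_j|\ge\lambda_x\}\le\alpha'x$ for all $x\in[k,p]$, and $K$
contains every $j$ with $|Y_j|\ge\lambda_k$;
\item[(b)] every solution of the ODS, and every solution of SLOPE, is supported
in $K$ and solves the corresponding restricted problem.
\end{enumerate}
\end{proposition}
\begin{proof}
We start with a deterministic observation. Suppose that $r\in\R^p$, that $r_K$
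lies in the restricted dual ball, and that for some integer $l$,
\begin{equation}\label{eq:extend}
|r_j|<\lambda_l\ \ (j\notin K),\qquad |r|_{(i)}<\lambda_i\ \ (i>l).
\end{equation}
The entries of magnitude at least $\lambda_l$ lie in $K$, and each later sorted
entry is below its weight. Hence $r\in\cC$. If also $r\in\partial J(w')$, then
Lemma~\ref{lem:sub} gives first $|\supp w'|\le l$ and then $\supp w'\subset K$.

Take the restricted saddle point $(w,v)$ of least norm and extend it by zeros.
We will verify \eqref{eq:extend} for the full vectors $r$ and $g$.

\emph{Columns outside $K$.} The pair $(w,v)$ is measurable with respect to
$\cH:=\sigma(\vu,z,W_K)$. Put $h'=h_{K^c}$. From the formula for $\Sigma^{-1}$,
given $\cH$ the matrix $W_{K^c}$ has mean $-W_Kh_Kh'^T/(n+\|h'\|^2)$ and
independent rows of covariance $\Sigma'/n$, where $\Sigma'=(I+h'h'^T/n)^{-1}$.
So, for any $\cH$-measurable $d$ supported in $K$,
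\[
(Gd)_{K^c}=f_{K^c}(f^Td)-h'\,\frac{h_K^TW_K^TWd}{n+\|h'\|^2}
+\frac{\|Wd\|}{\sqrt n}\,\Sigma'^{1/2}\zeta_{K^c},
\]
with $\zeta\sim\cN(0,I_p)$ independent of $\cH$. The first two terms have sup
norm $O_P(L^2\sqrt k/n)\|d\|=O_P(n^{-1/2})\|d\|$. As for $z$ above,
$\|\Sigma'^{1/2}\zeta_{K^c}-\zeta_{K^c}\|_\infty=o_P(1)$. Thus, with probability
tending to one and uniformly in $j\notin K$,
\begin{equation}\label{eq:off}
|(Gd)_j|\le2\|d\|\,n^{-1/2}\big(|\zeta_j|+O_P(1)\big).
\end{equation}

\emph{The vector $g$.} Apply \eqref{eq:off} to $v$, for which
$\|v\|/\sqrt n=O_P(1/L)$. We get $\|g_{K^c}\|_\infty=O_P(1)$, and only $o_P(p)$
entries of $g$ reach the constant $\lambda_p=\Phi^{-1}(1-q/2)$ in magnitude.
Choose a deterministic $p'=o(p)$ that exceeds this number with probability
tending to one. For $i>p'$ we then have $|g|_{(i)}<\lambda_p\le\lambda_i$. For
$k<i\le p'$ we have $|g|_{(i)}\le\|g_{K^c}\|_\infty$, while
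$\lambda_i\ge\lambda_{p'}\to\infty$. So $g$ satisfies \eqref{eq:extend} with
$l=k$, with probability tending to one.

\emph{The vector $r$.} Apply \eqref{eq:off} to $d=w-w^0$, with a new $\zeta$.
Outside $K$ we have $r_j=(X^T\vu)_j-(Gd)_j$. By \eqref{eq:soft},
\eqref{eq:couple}, \eqref{eq:d} and Markov's inequality, with probability at
least $1-\eps/4-o(1)$,
\begin{equation}\label{eq:U}
|r_j|\le U_j:=|Y_j|+C_3L^{-2}|\zeta_j|+\eps_n/L\qquad(j\notin K).
\end{equation}
Here $\eps_n\to0$ is deterministic, and $C_3$ depends on $\eps$ but not on
$C_2$. If $\eps_n\to0$ slowly enough, then \eqref{eq:reg} and
Lemma~\ref{lem:apriori} show that $|r_j|\le U_j$ also holds for all but $o_P(m)$
indices in $K$.

The variables $U_1,\dots,U_p$ are independent. By \eqref{eq:haz},
$\PP(U_j\ge t)\le(1+o(1))\PP(|Y_j|\ge t)$, uniformly in $j$ and in
$0\le t\le\ell$. Fix $\rho>0$ with $\alpha':=(\alpha_1+2\rho)(1+\rho)<1$, and
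let $l=\lceil C_4m\rceil$ with $C_4\ge\max\{C_1,1\}$. By
Lemma~\ref{lem:count}(a) and Chebyshev's inequality, for $x\in[l,p]$ the number
of $U_j\ge\lambda_x$ exceeds $(\alpha_1+2\rho)x$ with probability at most
$1/(\rho^2x)$. Sum this over the distinct points $\min\{l(1+\rho)^i,p\}$,
$i\ge0$. For $C_4$ large, independently of $C_2$, we obtain with probability at
least $1-\eps/4$ that
\begin{equation}\label{eq:Ucount}
\#\{j:U_j\ge\lambda_x\}\le\alpha'x\qquad\text{for all }x\in[l,p].
\end{equation}

Now choose $C_2$ so large that $\alpha'k+2m\le k$ and, by \eqref{eq:quant},
$\lambda_l-\lambda_k>(2C_3+1)/L$. Since $U_j\ge|Y_j|$, claim (a) follows. With
probability tending to one $\|\zeta\|_\infty\le2L$, and then (a) and
\eqref{eq:U} give $|r_j|<\lambda_l$ outside $K$. For $i>l$, at most
$\alpha'i+o_P(m)<i$ entries of $|r|$ reach $\lambda_i$. So $r$ satisfies
\eqref{eq:extend}.

\emph{Conclusion.} We have $r,g\in\cC$, so $(w,v)$ is a saddle point of the full
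problem. Any other ODS solution $w'$ forms a saddle point with $v$. Hence
$g\in\partial J(w')$, so $\supp w'\subset K$, and $(w'_K,v_K)$ is a restricted
saddle point. For SLOPE, the argument for $r$ applies unchanged, at a further
cost of $\eps/2+o(1)$ in probability. It shows that the restricted solution
solves the full problem. All SLOPE solutions have the same fitted values, hence
the same $r$, and so are supported in $K$.
\end{proof}

\subsubsection*{The Dual Perturbation}

In the setting of Lemma~\ref{lem:count}(b), define
\[
A:=\{j:|Y_j|>\lambda_M\},\qquad v^0_j:=\ell\,\sgn(Y_j)\,\one\{j\in A\}.
\]
Then $|A\cap S|/M\to1-\alpha$ and $|A\setminus S|/M\to\alpha$ in probability.

\begin{lemma}\label{lem:e}
If $b>0$, there is $\zeta\sim\cN(0,I_p)$, independent of $z$, such that
\[
\sum_{j\in A}\Big(\ell\,\sgn(Y_j)\big((G-I)v^0\big)_j-\kappa^2
+b\,\one\{j\in S\}-\kappa\zeta_j\Big)^2=o_P(M).
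\]
\end{lemma}
\begin{proof}
Restrict all vectors to $A$. Given $z$, write $W_A=W_0\Sigma_A^{1/2}/\sqrt n$
with $W_0$ standard Gaussian. Let $v'=\Sigma_A^{1/2}v^0$, let $\Pi$ be the
projection orthogonal to $v'$, and let
$\chi=\|W_0v'\|^2/(n\|v'\|^2)=1+O_P(n^{-1/2})$. As $W_0\Pi$ is independent of
$W_0v'$,
\[
W_A^TW_Av^0=\chi\Sigma_Av^0+\sqrt{\chi/n}\,\|v'\|\,\Sigma_A^{1/2}\Pi\zeta',
\]
where $\zeta'$ is standard normal given $z$. We have $\|\Sigma_A-I\|=o_P(1)$ and
$\ell^2\|v^0\|^2/n\to\kappa^2$. So \eqref{eq:rep} gives, up to an error of norm
$o_P(\sqrt M/L)$,
\begin{equation}\label{eq:e0}
(G_A-I)v^0=f(f^Tv^0)-\frac{h(h^Tv^0)}{n\tau^2}+\frac{\kappa}{\ell}\,\zeta'.
\end{equation}

On $A$, the entries of $Y-\soft(Y,\ell)-v^0$ are $O(1/L)$. By \eqref{eq:soft}
and \eqref{eq:couple}, it follows that $\|\sqrt nf-v^0\|=o_P(\ell\sqrt M)$. The
map $x\mapsto x-\soft(x,\ell)$ is $1$-Lipschitz and $\|z_S\|=O_P(\sqrt M)$, so
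also $\|h-v^0\one_S\|=o_P(\ell\sqrt M)$. Thus the first two terms on the right
of \eqref{eq:e0} sum to $\ell^{-2}(\kappa^2v^0-b\,v^0\one_S)$, up to
$o_P(\sqrt M/L)$ in norm. Take $\zeta_j=\sgn(Y_j)\zeta'_j$ on $A$, and new normal
variables elsewhere.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:2}}

We may pass to subsequences, so assume \eqref{eq:count}. When $b>0$ we record two
more probabilistic facts.
\begin{itemize}
\item[(i)] Uniformly over intervals of length $5L^{-1/2}$, an interval contains
$o_P(M)$ of the values $|Y_j|$, $j\in S$. Indeed, these values are independent
with bounded densities, so the expected number of ordered pairs within that
distance is $O(s+s^2L^{-1/2})=o(M^2)$.
\item[(ii)] For $j\in A\cap S$, let $i_j$ be the rank of $|Y_j|$ in $A\cap S$, in
decreasing order. The empirical law of $(i_j/M,\zeta_j)$ over $A\cap S$ tends to
$\mathrm{Unif}(0,1-\alpha)\otimes\cN(0,1)$. That of
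$(\ell(|Y_j|-\lambda_M),\zeta_j)$ over $A\setminus S$ tends to
$\mathrm{Exp}(1)\otimes\cN(0,1)$. Here $\zeta$ is from Lemma~\ref{lem:e}. Both
limits hold in probability, by \eqref{eq:count} and the law of large numbers
given $z$.
\end{itemize}

Fix $\eps>0$ and take $K$ from Proposition~\ref{prop:local}. There are events of
probability at least $1-2\eps-o(1)$ on which the proposition holds and all the
estimates above hold with deterministic constants and rates. Choose any outcome
from each of these events, and any solutions at that outcome. It suffices to
prove the claims for such a deterministic sequence, passing to further
subsequences as needed, because the claims do not depend on $\eps$.

All vectors are now restricted to $K$. Write $B\approx B'$ if the two sets differ
in $o(M)$ indices, and say ``almost all'' for all but $o(M)$. By
\eqref{eq:count} and Proposition~\ref{prop:local}(a), we have $M<k$ and
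$A\subset K$. By Lemma~\ref{lem:apriori} and the continuity of the limits in
\eqref{eq:count},
\begin{equation}\label{eq:Tcount}
\{|T_j|>\lambda_x\}\approx\{|T_j|\ge\lambda_x\}\approx\{|Y_j|>\lambda_{uM}\}
\qquad\text{if }x\le k,\ x/M\to u>0 .
\end{equation}

\subsubsection*{Step 1: Level Sets and Part (a)}

For either estimator, $R:=|\supp w|$ satisfies $\liminf R/M>0$. Suppose instead
that $R=o(M)$. Since $r_j=T_j$ off the support, \eqref{eq:maj} gives
\[
\frac{M}{\lambda_M}\ge\int_0^\infty\big(\#\{j:|T_j|>\lambda_M+t\}-R\big)_+\,dt .
\]
By \eqref{eq:Tcount} and Fatou's lemma,
$1\ge\int_0^\infty(\alpha e^{-t}+\nu(e^{-t}))\,dt$. This is impossible, because
$\nu(u)>(1-\alpha)u$ for $u<1$.

The only positive root of $\alpha u+\nu(u)=u$ is $u=1$. So \eqref{eq:Tcount}
shows that, for $B\subset K$,
\begin{equation}\label{eq:self}
\liminf|B|/M>0\ \text{ and }\ B\approx\{|T_j|>\lambda_{|B|}\}
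\quad\Longrightarrow\quad B\approx A .
\end{equation}
For SLOPE, Lemma~\ref{lem:sub} places the support between $\{|T_j|>\lambda_R\}$
and $\{|T_j|\ge\lambda_R\}$. Hence its support is $\approx A$, and
$\FDP_{\rm SLOPE}\to\alpha$.

From here on we consider the ODS. Let $B=\{|v_j|>\theta_n\}$ with
$\theta_n\ge0$. Regular indices in $B$ have $|T_j|\ge|r_j|\ge\lambda_{|B|}$.
Indices outside $B\cup\supp w$ have $|T_j|=|r_j|\le\lambda_{|B|+1}$. So
\eqref{eq:self} yields
\begin{equation}\label{eq:level}
|\supp w\setminus B|=o(M)\quad\Longrightarrow\quad B\approx A .
\end{equation}

Suppose that $b=0$. Choose $\eps_n\to0$ with $\|e\|=o(\eps_n\sqrt M/L)$, so that
almost all indices have $|e_j|<\eps_n/L$. Take $\theta_n=\lambda_R-\eps_n/L$. As
$|g_j|\ge\lambda_R$ on the support, \eqref{eq:level} applies, and $B\approx A$.
Almost all indices of $B\setminus\supp w$ belong to
$B':=\{j\notin\supp w:|g_j|\ge\lambda_R-2\eps_n/L\}$. By Lemma~\ref{lem:sub},
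\[
\sum_{i=1}^{|B'|}(\lambda_R-\lambda_{R+i})\le2|B'|\eps_n/L .
\]
Hence $\lambda_R-\lambda_{R+\lceil|B'|/2\rceil}\le4\eps_n/L$, and $|B'|=o(M)$ by
\eqref{eq:quant}. Thus $\supp w\approx A$, which proves (a) for $b=0$.

Suppose from now on that $b>0$. For each fixed $\theta\in(0,1)$, the bound on
$\|e\|$ shows that \eqref{eq:level} applies with $\theta_n=\theta\ell$.
Consequently
\begin{equation}\label{eq:vlevel}
\{|v_j|>\theta\ell\}\approx A,\qquad |\supp w\setminus A|=o(M).
\end{equation}
By Lemma~\ref{lem:apriori}, almost all indices satisfy
$|w_j-\soft(Y_j,\ell)|\le L^{-1/2}$. By (i) and \eqref{eq:count}, therefore,
\begin{equation}\label{eq:sep}
\begin{aligned}
|w_j|&>3L^{-1/2}&&\text{for almost all }j\in A\cap S,\\
|w_j|&\le2L^{-1/2}&&\text{for almost all other }j .
\end{aligned}
\end{equation}
Together, \eqref{eq:vlevel} and \eqref{eq:sep} complete the proof of (a).

\subsubsection*{Step 2: Rescaled Variables}

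For almost all $j\in A$, the index is regular, $|v_j|>\ell/2>|e_j|$ and
$|T_j-Y_j|<1$. At these indices $v_j$, $g_j$, $r_j$, $T_j$ and $Y_j$ have a
common sign. Also $\|(|v|-\ell)_+\|\le\|(|g|-\ell)_+\|+\|e\|=O(\sqrt M/L)$ by
\eqref{eq:maj}. Using \eqref{eq:vlevel} with $\theta$ near $0$ and near $1$, we
get $\|v-v^0\|=o(L\sqrt M)$. As $\|G_K-I\|=O(L^{-2})$,
\[
\|e-(G_K-I)v^0\|=o(\sqrt M/L).
\]
So Lemma~\ref{lem:e} describes $e$ on $A$. Define
\begin{gather*}
\tilde T_j=\ell(|T_j|-\lambda_M),\qquad \tilde r_j=\ell(|r_j|-\lambda_M),\qquad
\tilde w_j=\ell|w_j|,\qquad \tilde g_j=\ell(|g_j|-\lambda_M),\\
\tilde v_j=\ell(|v_j|-\lambda_M)+\kappa^2-b,\qquad
\eta_j=\ell\,\sgn(Y_j)e_j-\kappa^2+b .
\end{gather*}
For almost all $j\in A$ we have $\tilde r_j\ge\ell(\lambda_k-\lambda_M)=-O(1)$
and
\begin{equation}\label{eq:scaled}
\tilde T_j=\tilde r_j+\tilde w_j,\qquad \tilde g_j=\tilde v_j+\eta_j,\qquad
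\eta_j=\kappa\zeta_j+b\,\one\{j\notin S\}+o(1).
\end{equation}

Consider the signals first. By (i), \eqref{eq:sep} and the approximation of $w_j$
before it, for almost all $j\in A\cap S$ both $\#\{l:|w_l|>|w_j|\}$ and
$\#\{l:|w_l|\ge|w_j|\}$ equal $i_j+o(M)$. Lemma~\ref{lem:sub} then gives
$\tilde g_j=-\log(i_j/M)+o(1)$ for almost all these $j$. By (ii) and
\eqref{eq:scaled}, for every $t$,
\begin{equation}\label{eq:F0}
\frac{\#\{j\in A\cap S:\tilde v_j>t\}}{M}\to
\int_0^{1-\alpha}\PP(-\log u-\kappa Z>t)\,du=F_0(t).
\end{equation}

Put $t_1:=-\log(1-\alpha)$. By Helly's theorem we may assume that, for all
$t\in\R$ and all $\omega\ge0$,
\[
\frac{\#\{j\in K:\tilde v_j>t\}}{M}\to F(t),\qquad
\frac{\#\{j\in K:\tilde w_j>\omega\}}{M}\to e^{-t(\omega)} .
\]
These limits define a nonincreasing function $F$ and a nondecreasing function
$t(\cdot)$. By \eqref{eq:vlevel}, indices outside $A$ do not contribute to them.
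So $F_0\le F\le1$, and $0\le t(\omega)\le t_1$ by \eqref{eq:sep}. With
$t_*:=t(0)$ we have
\begin{equation}\label{eq:fdp}
\FDP\to1-(1-\alpha)e^{t_*}.
\end{equation}

\subsubsection*{Step 3: Equations for the Limit}

We may assume that the empirical law of the six rescaled variables over
$A\setminus S$ converges weakly on $[-\infty,\infty]^6$. Let
$(\tilde T,\tilde r,\tilde w,\tilde g,\tilde v,\eta)$ have the limit law. By (ii),
Lemma~\ref{lem:apriori} and \eqref{eq:scaled}, the variables
$\tilde T\sim\mathrm{Exp}(1)$ and $\eta\sim\cN(b,\kappa^2)$ are independent.
Moreover $\tilde T=\tilde r+\tilde w$ with finite summands, and
$\tilde g=\tilde v+\eta$.

Apply Lemma~\ref{lem:sub} to the level sets of $v$ and of $w$, and pass to the
limit with the portmanteau theorem for open sets. Almost surely, for all rational
$t$ and all rational $\omega\ge0$,
\begin{equation}\label{eq:imp}
\begin{aligned}
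\tilde v>t&\Rightarrow\tilde r\ge-\log F(t),&\qquad
\tilde v<t&\Rightarrow\tilde r\le-\log F(t),\\
\tilde w>\omega&\Rightarrow\tilde g\ge t(\omega),&
\tilde w<\omega&\Rightarrow\tilde g\le t(\omega).
\end{aligned}
\end{equation}
Define $\beta(t):=\inf\{\omega\ge0:t(\omega)>t\}\in[0,\infty]$ and
$H:=e^{-\beta}$. By the second line of \eqref{eq:imp}, for all real $t$ at once,
$\tilde g>t$ implies $\tilde w\ge\beta(t)$, and $\tilde g\le t$ implies
$\tilde w\le\beta(t)$. Hence, at a continuity point $t$ of $F$,
\[
\tilde v>t\ \Rightarrow\ \tilde T\ge-\log F(t)+\beta(t+\eta),\qquad
\tilde v<t\ \Rightarrow\ \tilde T\le-\log F(t)+\beta(t+\eta).
\]
As $\tilde T$ is exponential and independent of $\eta$, we get
$\PP(\tilde v>t)=F(t)\,\E H(t+\eta)$ for all but countably many $t$. Adding the
signals by \eqref{eq:F0} gives $F(t)=F_0(t)+\alpha F(t)\,\E H(t+\eta)$, that is,
\begin{equation}\label{eq:F}
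F=F_0/Q,\qquad Q(t):=1-\alpha\E H(t+\eta)\in[1-\alpha,1].
\end{equation}
Since $F$ is monotone and $F_0/Q$ is continuous, this holds for every $t$. By
continuity, the first line of \eqref{eq:imp} now holds for all real $t$, and with
weak inequalities on $\tilde v$.

A coefficient can be nonzero although its rescaled value tends to zero, so the
support needs separate care. Fix $\omega\ge0$, allowing $\omega=0$. Append the
indicator $\iota_j=\one\{\tilde w_j>\omega\}$ to the six variables, and take a
further weak limit. By Lemma~\ref{lem:sub}, $\iota=1$ implies $\tilde w\ge\omega$
and $\tilde g\ge t(\omega)$, and therefore
$\tilde T\ge\omega-\log F(t(\omega)-\eta)$. In the same way, $\iota=0$ implies
the reverse inequalities. Thus
$\PP(\iota=1)=e^{-\omega}\E F(t(\omega)-\eta)$. By \eqref{eq:sep}, we also have
$e^{-t(\omega)}=1-\alpha+\alpha\PP(\iota=1)$. We conclude that
\begin{equation}\label{eq:t}
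D(t(\omega))=e^{-\omega}P(t(\omega))\quad\text{for all }\omega\ge0,
\qquad P(t):=\alpha\E F(t-\eta).
\end{equation}

\subsubsection*{Step 4: Part (b) and Regularity of $H$}

The function $P$ is continuous and nonincreasing. From
$F_0\le F\le F_0/(1-\alpha)$ we get
\begin{equation}\label{eq:P}
\alpha(1-\alpha)\psi_0\le P(t_1)\le P(0)\le\alpha\psi_1,
\end{equation}
where $\psi_0\ge1/2$ and $\psi_1<1$. By \eqref{eq:t} at $\omega=0$, the limit in
\eqref{eq:fdp} equals $P(t_*)/(1-\alpha+P(t_*))$. This proves (b).

By \eqref{eq:t}, the function $t(\cdot)$ is strictly increasing and tends to
$t_1$. So $H(t(\omega))=e^{-\omega}$. The monotone function $H$ thus takes every
value in $[0,1]$, and is continuous. It equals $1$ exactly on $(-\infty,t_*]$,
and it vanishes on $[t_1,\infty)$.

Let $\cZ\subset[t_*,t_1]$ be the closure of the range of $t(\cdot)$. Then
$H=D/P$ on $\cZ$, and $H$ is constant on each interval of $\R\setminus\cZ$. For
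$t<t'$ in $\cZ$,
\[
0\le H(t)-H(t')\le\frac{D(t)-D(t')}{P(t)}\le\frac{t'-t}{P(t_1)} .
\]
Hence $H$ is Lipschitz on $\R$, with constant
$1/P(t_1)\le2/(\alpha(1-\alpha))$.

\subsubsection*{Step 5: Part (c)}

Constants in this step depend only on $\mathcal I$. Let $\bar F=1-F$ and
$\bar H=1-H$. Equation \eqref{eq:F} reads
\begin{equation}\label{eq:Fbar}
Q(t)\bar F(t)=\big(1-\alpha-F_0(t)\big)+\alpha\E\bar H(t+\eta),
\end{equation}
and both terms on the right are nonnegative. For $t\le t_1$,
\[
1-\alpha-\E F_0(t-\eta)\le1-\psi_0\le\E(-\Delta)_+\le\kappa .
\]
With the Lipschitz bound on $H$, this gives
$\alpha-P(t)=\alpha\E\bar F(t-\eta)\le C(\bar H(t)+\kappa)$.

For $t\in\cZ$ we have
\[
(1-\alpha)t\le1-e^{-t}=\alpha-D(t)=\alpha-P(t)+\bar H(t)P(t).
\]
Therefore, for a constant $C_5$,
\begin{equation}\label{eq:growth}
t\le C_5\big(\bar H(t)+\kappa\big).
\end{equation}
This extends to all $t\in[0,t_1]$, since moving $t$ up to the next point of $\cZ$
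does not change $H$. At $t=t_*$ it gives $t_*\le C_5\kappa$.

For the other direction, let $b$ be so small that $\kappa\le1$ and
$2C_5\kappa\le t_1$. Then \eqref{eq:growth} gives
$\bar H(2C_5\kappa)\ge\kappa$. As $\PP(\eta\ge0)\ge1/2$, equation
\eqref{eq:Fbar} gives $\bar F(2C_5\kappa)\ge\alpha\kappa/2$. Since $t_*\ge0$ and
$b\le\kappa$,
\[
t_*\ge1-e^{-t_*}=\alpha\E\bar F(t_*-\eta)
\ge\frac{\alpha^2\kappa}{2}\,\PP(\eta\le-2C_5\kappa)
\ge\frac{\alpha^2}{2}\,\Phi(-2C_5-1)\,\kappa .
\]
So $t_*\asymp\kappa\asymp\sqrt b$. The limit in \eqref{eq:fdp} lies between
$\alpha-t_*$ and $\alpha-(1-\alpha)t_*$, which proves (c).

\subsubsection*{Step 6: Part (d)}

Let $\alpha\le1/4$. From $(x-b)_+\le x_+^2/(4b)$ we get
\[
1-\psi_0\le\E(\sqrt2\kappa Z-b)_+\le\frac{\kappa^2}{4b}
=\frac1{4(1-\alpha)}\le\frac13 .
\]
The Lipschitz bound on $H$ and \eqref{eq:P} now give
\[
(\log Q)'\le\frac{\alpha}{(1-\alpha)P(t_1)}
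\le\frac1{(1-\alpha)^2\psi_0}\le\frac83 .
\]
The function $e^tF_0(t)$ is nondecreasing. By \eqref{eq:F}, so is
$e^{11t/3}F(t)$, and hence so is $e^{11t/3}P(t)$. On $[0,t_1)$, on the other
hand, $-(\log D)'\ge1/\alpha\ge4$. Thus $D/P$ decreases strictly on $[0,t_1]$.

By \eqref{eq:t}, it follows that $\cZ=[t_*,t_1]$ and that $D/P\ge1$ on
$[0,t_*]$. For $t<0$ we have $D>\alpha\ge P$. Hence $H=\min\{1,D_+/P\}$ on all of
$\R$. So $(F,H)$ solves \eqref{eq:system}, and $t_*=\sup\{t:H(t)=1\}$. This
number is positive by (b).

It remains to prove uniqueness. Let $(\hat F,\hat H)$ be another solution, and
put $\hat P(t)=\alpha\E\hat F(t-\eta)$. Then $\hat F\ge F_0>0$, and $H-\hat H$
vanishes outside $[0,t_1]$. The first equation of \eqref{eq:system} and Fubini's
theorem give
\[
\int\frac{F_0\,(F-\hat F)^2}{F\hat F}\,dt
=\alpha\int(F-\hat F)(t)\;\E(H-\hat H)(t+\eta)\,dt
=\int(P-\hat P)(H-\hat H)\,dt .
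\]
By the second equation the last integrand is nonpositive. Both $F$ and $\hat F$
are continuous, so $F=\hat F$, and then $H=\hat H$. All subsequential limits in
\eqref{eq:fdp} therefore agree, which proves (d). \qed

\subsection*{Proof of Theorem~\ref{thm:1}}

It suffices to consider an arbitrary sequence of signals along which $a_n\to a$,
$b_n\to b$, and $m$ either diverges or is bounded. We must show that
$\limsup\FDR\le\alpha=qe^{a/2}$. This is trivial if $\alpha\ge1$. If $\alpha<1$
and $m\to\infty$, it follows from parts (a) and (b) of Theorem~\ref{thm:2}.

Let $\alpha<1$ and let $m$ be bounded. Fix $\eps>0$ and take $K$ from
Proposition~\ref{prop:local}. Now $k$ is bounded and $b_n\to0$, so
Lemma~\ref{lem:apriori} gives $\|e\|+\|T-Y_K\|_1=o_P(1/L)$. By \eqref{eq:quant},
the gaps between $\lambda_1,\dots,\lambda_k$ are at least a constant times $1/L$.
Thus Lemma~\ref{lem:max} applies to the restricted problem with probability
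tending to one. It shows that $\supp w$ maximizes $\Gamma_Y$ over subsets of $K$,
up to $o_P(1/L)$.

If a nonempty set $B\subset\{1,\dots,p\}$ maximizes $\Gamma_Y$, then
$|Y_j|\ge\lambda_{|B|}$ on $B$, as otherwise removing $j$ would increase
$\Gamma_Y$. By Proposition~\ref{prop:local}(a), this forces $|B|<k$ and
$B\subset K$. So, for some deterministic $\eps_n\to0$, with probability at least
$1-\eps-o(1)$ every ODS solution satisfies
\[
\Gamma_Y(\supp w)\ge\max\Gamma_Y-\eps_n/L .
\]
Since $\lambda_1/\ell\to1$, Lemma~\ref{lem:loo} gives
$\limsup\FDR\le qe^{a/2}+\eps$. Letting $\eps\to0$ proves the first inequality.
The second follows from $a_n\le s\lambda_1^4/n$ and $\lambda_1^2\sim2\log p$.
\qed

\end{document}
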